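# A short convergence proof for reduced-space branch and bound with lower semicontinuous recourse

Claude

*Autonomous unpublished manuscript*

**Abstract**
We give a short, self-contained convergence proof for the branch and bound algorithm of Cao and Zavala for two-stage stochastic nonlinear programs. We assume that the problem is feasible, the recourse functions are lower semicontinuous, and the subdivision is exhaustive. One chain of inequalities then shows that, in an infinite run, the lower bounds converge to the optimal value and every infinite branch shrinks to a solution. The upper bounds also converge to the optimal value if the objective is continuous at every solution. Continuity at one solution suffices if no node containing it is left unprocessed forever. The original proof uses both lower semicontinuity and this last property, and presents them as consequences of its hypotheses. Two examples show that they are not, and that the theorem fails if either is simply omitted.

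**Keywords** Stochastic NLP · Global optimization · Branch and bound · Convergence

## 1 Introduction

We revisit the convergence of the reduced-space branch and bound (BB) algorithm of Cao and Zavala [1] for nonconvex two-stage stochastic programs. The algorithm subdivides only the first-stage domain and computes all of its bounds scenario by scenario. Its main guarantee [1, Theorem 1] is that an exhaustive subdivision drives both bounds to the optimal value. The proof uses four definitions and six lemmas. Two of the lemmas are quoted from the general theory of Horst and Tuy [2], including the one that yields convergence of the lower bounds.

One line of later work develops related algorithms. The method in [6] combines first-stage branching with Lagrangean and Benders cuts. The work in [7] specializes the reduced-space scheme to K-center clustering and proves finite termination for that problem. The approach in [5] branches on both stages to obtain a higher convergence order. Another line of work concerns upper bounds; the examples in [3] show that standard upper bounding procedures can fail under nonconvex constraints. We know of no proof of the general theorem that is shorter than the original one.

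In this paper we derive the theorem from a single chain of inequalities, (3.2) below. The ingredients are known. The infinite branch comes from Kőnig's argument [4], and squeezing the lower bound along such a branch is the idea behind the theory in [2]. Passing to the limit in the scenario minimizers is taken from [1, Lemma 3], and the treatment of a discarded solution from [1, Lemma 6]. The simplification comes from two observations.

* If semicontinuity is applied with the value $+\infty$ allowed, the limit of a branch need not be known in advance to be feasible. The chain shows directly that it is optimal. This removes the analysis of deletion by infeasibility, the notions of certainty in the limit, strong consistency and bound improving selection, and the appeal to [2].
* Since the limit is optimal, the candidate points on the same branch settle the upper bounds whenever the objective is continuous there. No Lipschitz estimate is needed.

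We stress that [1, Theorem 1] is false under the weakest literal reading of its hypotheses. Its proof infers lower semicontinuity from compactness of the individual recourse sets. It also infers from exhaustiveness that the nodes containing a given solution keep being refined unless they are pruned. Both inferences can fail, and the conclusion can fail with them. We therefore state these two properties as hypotheses and prove the full conclusion from them. We also show that the second is unnecessary when the objective is continuous at every solution. In other respects our hypotheses are weaker than those in [1].

Section 2 fixes the notation and defines the bounds. Section 3 states the algorithm and contains the entire convergence proof. Section 4 presents the two counterexamples, on which the proof does not depend. Section 5 concludes.

## 2 Notation and setting

The problem of interest is

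$$z=\min_{x\in X_0} Q(x),\qquad Q(x):=\sum_{s\in\mathcal S}Q_s(x), \tag{2.1}$$

where $X_0\subset\mathbb R^{n_x}$ is a compact box and $\mathcal S$ is a finite set of scenarios. The recourse functions are

$$Q_s(x):=\min_{y\in Y_s(x)} f_s(x,y),\qquad Y_s(x):=\{y \mid g_{s,j}(x,y)\le 0,\ j=1,\dots,m_s\},$$

with $f_s$ and $g_{s,j}$ continuous, and with $Q_s(x)=\infty$ when $Y_s(x)$ is empty. A *solution* is a minimizer of (2.1). Continuity is understood relative to $X_0$, and $\delta(X)$ is the diameter of $X$. Sections 2 and 3 use the following assumptions throughout.

**Assumption 1** Problem (2.1) is feasible, that is, $z<\infty$.

**Assumption 2** Each $Q_s:X_0\to\mathbb R\cup\{\infty\}$ is lower semicontinuous.

Assumption 2 is the property asserted in [1, Sect. 2]. It holds whenever the sets $Y_s(x)$, $x\in X_0$, lie in a common bounded set, as they do when the recourse variables have explicit bounds. To see this, let $x^n\to x$ with $Q_s(x^n)\le c<\infty$. The corresponding minimizers have a cluster point $y$, and continuity gives $y\in Y_s(x)$ and $f_s(x,y)\le c$. Hence $Q_s(x)\le c$.

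### 2.1 Lower bounds

For a nonempty compact set $X\subseteq X_0$, letting every scenario choose its own first-stage point gives the wait-and-see bound

$$\beta(X):=\sum_{s\in\mathcal S}\ \min_{x\in X}Q_s(x).$$

The minima are attained by Assumption 2, possibly with value $\infty$. By definition, $\beta(X)\le Q(x)$ for all $x\in X$, and $\beta(X)\le\beta(X')$ whenever $X'\subseteq X$.

### 2.2 Upper bounds

An arbitrary candidate $\hat x(X)\in X$ gives the bound

$$\alpha(X):=Q(\hat x(X))\ge z.$$

The candidate may be infeasible, in which case $\alpha(X)=\infty$.

## 3 Convergence of the scheme

The algorithm of [1], with tolerance $\epsilon\ge0$, is as follows.

> **Algorithm 1**
>
> 1. *Initialization.* Put $k=0$, $\mathcal X=\{X_0\}$, $\alpha_0=\alpha(X_0)$ and $\beta_0=\beta(X_0)$.
> 2. *Selection.* Take out of the list $\mathcal X$ a node $X$ with $\beta(X)=\beta_k$, and increase $k$ by one.
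> 3. *Branching.* Split $X$ into nonempty compact children $X_1,X_2$ with $X_1\cup X_2=X$, and put both in $\mathcal X$.
> 4. *Bounding.* Put $\beta_k=\min_{X'\in\mathcal X}\beta(X')$ and $\alpha_k=\min\{\alpha_{k-1},\alpha(X_1),\alpha(X_2)\}$. Discard every listed node $X'$ with $\beta(X')\ge\alpha_k$. Stop if $\alpha_k\le\beta_k+\epsilon$, and otherwise go to Step 2.

The separate tests in [1] for infeasible nodes and for an empty list are special cases of the tests in Step 4. We have also corrected a sign misprint in the stopping test.

The sequence $\alpha_k$ is nonincreasing. The sequence $\beta_k$ is nondecreasing, because a child has a bound no smaller than that of its parent. When $\beta_k$ is computed, each $x\in X_0$ lies either in a listed node, so that $Q(x)\ge\beta_k$, or in a node discarded at some iteration $j<k$, so that $Q(x)\ge\alpha_j\ge\alpha_k$. Therefore

$$\min\{\alpha_k,\beta_k\}\le z\le\alpha_k. \tag{3.1}$$

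In an infinite run we have $\beta_k<\alpha_k$ for all $k\ge1$, so the limits of the two sequences satisfy $\beta_\infty\le z\le\alpha_\infty$.

**Definition 1** A *branch* is an infinite sequence of nodes $X_0=X^0\supseteq X^1\supseteq\cdots$, each a child of the previous one. The subdivision is **exhaustive** if $\delta(X^q)\to0$ along every branch [2].

Under an exhaustive subdivision, the nested compact sets of a branch have exactly one common point, which we call its *limit*. Any sequence of points $x^q\in X^q$ converges to this limit.

**Lemma 1** *An infinite run with an exhaustive subdivision has a branch, the limit of every branch is a solution, and $\beta_\infty=z$.*

*Proof* The root has infinitely many descendants, and any node with this property has a child with this property. Hence a branch exists.

Let $\{X^q\}$ be any branch and let $\bar x$ be its limit. Each $X^q$ was selected in Step 2, so $\beta(X^q)\le\beta_\infty$. Let $x_s^q$ minimize $Q_s$ over $X^q$. Then $x^q_s\to\bar x$, and $Q_s(x_s^q)$ is nondecreasing in $q$. Lower semicontinuity gives

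$$z\ \le\ Q(\bar x)\ \le\ \sum_{s\in\mathcal S}\lim_{q\to\infty}Q_s(x_s^q)\ =\ \lim_{q\to\infty}\beta(X^q)\ \le\ \beta_\infty\ \le\ z. \tag{3.2}$$

Thus $Q(\bar x)=\beta_\infty=z$. □

The upper bounds require one more hypothesis.

**Assumption 3** The function $Q$ is continuous at a solution $x^*$, and at least one of the following holds:

(a) $Q$ is also continuous at every other solution;

(b) no node containing $x^*$ remains in $\mathcal X$ for infinitely many iterations.

In [1], $Q$ is assumed to be Lipschitz continuous near a solution $x^*$, which implies continuity at $x^*$. Condition (a) holds if that solution is unique, or if the Lipschitz assumption is read as applying to any solution. Condition (b) expresses the property attributed to exhaustiveness in the proof of [1, Lemma 6].

**Lemma 2** *Under Assumption 3, an infinite run with an exhaustive subdivision has $\alpha_\infty=z$.*

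*Proof* If $Q$ is continuous at the limit $\bar x$ of some branch $\{X^q\}$, then Lemma 1 gives

$$z\le\alpha_\infty\le Q(\hat x(X^q))\ \longrightarrow\ Q(\bar x)=z. \tag{3.3}$$

Under (a), this applies to every branch.

Under (b), each node containing $x^*$ is eventually discarded or split, and in the latter case one of its children contains $x^*$. So either $x^*$ is the limit of a branch and (3.3) applies, or a node $X\ni x^*$ is discarded at some iteration $k$ and $\alpha_k\le\beta(X)\le Q(x^*)=z$. □

The two lemmas give the convergence theorem.

**Theorem 1** *Suppose that Assumptions 1–3 hold and that the subdivision is exhaustive. For any choice of candidates, Algorithm 1 either stops with $z\le\alpha_k\le z+\epsilon$, or runs forever and satisfies*

$$\lim_{k\to\infty}\alpha_k=\lim_{k\to\infty}\beta_k=z. \tag{3.4}$$

*In particular, it stops whenever $\epsilon>0$.*

*Proof* If the algorithm stops, then $z\le\alpha_k\le\min\{\alpha_k,\beta_k\}+\epsilon\le z+\epsilon$ by (3.1). Otherwise Lemmas 1 and 2 give (3.4). Since $z$ is finite, (3.4) would trigger the stopping test if $\epsilon>0$. □

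**Remark 1** The only property of $X_0$ that we used is compactness. The theorem therefore covers mixed-integer first-stage variables, with $X_0$ taken to be the set of mixed-integer points of a box.

**Remark 2** A node that stays in the list forever has $\beta(X)\ge\beta_\infty=z$ by Lemma 1. If it contains $x^*$, then $\beta(X)=Q(x^*)$, so $x^*$ minimizes every $Q_s$ over $X$. Condition (b) is therefore automatic unless $x^*$ is optimal for all scenarios simultaneously on some node.

## 4 Counterexamples

The hypotheses printed in [1] are the following:

* the set $K$ of points $x$ at which all $Y_s(x)$ are nonempty is compact and meets $X_0$;
* each $Y_s(x)$ with $x\in X_0$ is compact;
* $Q$ is Lipschitz continuous near a solution $x^*$;
* the subdivision is exhaustive.

Both examples below satisfy all four. They have $X_0=[0,4]$ and two scenarios, and use bisection, midpoint candidates and $\epsilon=0$. The second scenario has $f_2=0$ and the constraints

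$$y=0,\qquad 0\le x\le4,\qquad x(2-x)\le0,$$

where an equality stands for two inequalities. The first scenario is always feasible. Hence $K=\{0\}\cup[2,4]$, and $Q_2$ equals $0$ on $K$ and $\infty$ elsewhere.

### 4.1 Failure of the lower bounds

Let the first scenario have the constraint $y(xy-1)=0$ and the objective $f_1(x,y)=\max\{-1,(x-2)y\}$. The sets $Y_1(0)=\{0\}$ and $Y_1(x)=\{0,1/x\}$ for $x\ne0$ are compact, and

$$Q_1(x)=\begin{cases}-1,&0<x\le1,\\ 1-2/x,&1\le x\le 2,\\ 0,&x\in K.\end{cases}$$

Thus $z=0$, and $Q$ is constant near the solution $x^*=3$. We have $\alpha_0=Q(2)=0$, so $[2,4]$ is discarded in the first iteration and Assumption 3 holds through (b).

Every node has $\beta\ge-1$, and every node of the form $[0,t]$ has $\beta=-1$. Such a node is never discarded, so the list always contains one. Hence $\beta_k=-1<z$ for all $k$. The only hypothesis of Theorem 1 that fails is Assumption 2, since $Q_1$ is not lower semicontinuous at $0$.

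### 4.2 Failure of the upper bounds

Now let the first scenario have the constraint $y=0$ and the objective

$$f_1(x,y)=x(x-1)(2x-7)^2 .$$

Assumptions 1 and 2 hold. We have $z=0$, the solutions are $0$ and $x^*=7/2$, and $Q$ is a polynomial near $x^*$.

Since $Q_1<0$ on $(0,1)$, every node $[0,t]$ has $\beta<0$. The nodes $[2,4]$ and $[1,2]$ have $\beta=0$, and the nodes $[t/2,t]$ with $t\le1$ have $\beta=\infty$. The algorithm is therefore forced to select $[0,4],[0,2],[0,1],[0,\tfrac12],\dots$ in turn.

The only feasible candidates it generates are $2$ and $3$, with $Q(2)=18$ and $Q(3)=6$. Hence $\alpha_k=6>z$ for all $k\ge1$. Here (a) fails at the solution $0$, and (b) fails because $[2,4]$ stays in the list forever.

## 5 Conclusions and future work

For feasible problems with lower semicontinuous recourse functions and an exhaustive subdivision, convergence of the lower bounds in the Cao–Zavala algorithm reduces to the chain (3.2). Under Assumption 3, convergence of the upper bounds then follows in a few lines. The examples show that neither lower semicontinuity nor the alternative (a)/(b) can simply be dropped. Continuity of $Q$ at a solution excludes many problems with active first-stage constraints. A natural next step is to combine Lemma 1, which needs no such continuity, with procedures that construct feasible candidates, such as those in [3].
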